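# Pareto Regret and the Size of the Pareto Optimal Set in Multi-objective Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Klabjan (2023) measure regret in multi-objective bandits by the distance from the cumulative reward vector to the Pareto front. They ask how it depends on the number $D$ of objectives and on the size of the Pareto optimal set. We study this question for $K$ arms of which at most $m$ are dominated. With two objectives, a single dominated arm already forces Pareto pseudo regret $\Omega(\sqrt{KT})$, the rate of the unrestricted problem. The same lower bound holds for the expected Pareto regret against an adaptive adversary. In the stochastic setting, however, we give an algorithm with expected Pareto regret
$$\tilde O\Big(\sqrt T+\sqrt{mT}\,(m/K)^{\frac1{2D-2}}\Big).$$
We prove matching lower bounds for $D=2$, for $D\ge 2+\sqrt{\ln K}$, and for every fixed $D$ when $m\ge C_DK^{1-1/D}$. In all other cases the lower bound holds with $D-1$ in place of $D$. In particular, Pareto pseudo regret can be polynomially larger than expected Pareto regret, which reverses the order familiar from scalar bandits.

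## 1 Introduction

In a multi-armed bandit (MAB), a player pulls one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. In a multi-objective bandit (MO-MAB), the reward is a vector with $D$ coordinates. Vectors are only partially ordered, so many arms can be optimal at once. When the objectives conflict, nearly all of them can be.

Xu and Klabjan (2023) introduced two performance measures that apply to both stochastic and adversarial MO-MAB. The Pareto regret $R'_T$ is the margin by which a fixed arm beats the player's total reward in every coordinate. The Pareto pseudo regret $\bar R'_T$ is the same margin between expected totals. They bound both by running a scalar algorithm on one coordinate, which gives worst-case order $\sqrt{KT}$ up to logarithms. Their minimax lower bounds repeat one scalar instance in every coordinate, so the front is a single point. They leave open how the regret depends on $D$ and on the size of the Pareto optimal set.

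There is reason to expect a large optimal set to help. In scalar MAB with only one suboptimal arm, the minimax regret falls to about $\sqrt T/K$ (Ji et al., 2026). But optimal arms cannot be mixed freely in MO-MAB. The arms $(1,0)$, $(0,1)$ and $(\frac34,\frac34)$ are all Pareto optimal, yet playing them equally often has Pareto regret $T/6$.

We suppose that the player knows that at most $m$ arms are dominated. Our first two results show that this knowledge can be worthless. If $m=0$, any fixed arm has zero pseudo regret. If $m=1$ and $D=2$, every algorithm has pseudo regret $\Omega(\sqrt{KT})$ on some stochastic instance. The same jump occurs for $E[R'_T]$ against an adaptive adversary. For these criteria, the one-coordinate reduction is optimal, up to a logarithm in the second case, for every $m\ge1$ and $D\ge2$.

For $E[R'_T]$ in the stochastic setting, a polynomial improvement is possible, and its size depends on $D$. Apart from a noise term $\sqrt T$, the optimal rate rises from $m\sqrt{T/K}$ for two objectives to $\sqrt{mT}$ for many objectives. Our bounds leave a gap only for a small number $D\ge3$ of objectives and $m$ between $K^{1/D}$ and roughly $K^{1-1/D}$.

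Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the algorithm, Section 5 the lower bounds, and Section 6 a summary. The proofs are in the Appendix.

## 2 Literature Review

The minimax pseudo regret of scalar MAB is $\Theta(\sqrt{KT})$ for $T\ge K$ (Auer et al., 2002; Audibert and Bubeck, 2009). When many arms are optimal, subsampling does better (Zhu and Nowak, 2020; de Heide et al., 2021). Ji et al. (2026) show that the rate with $A$ optimal arms is $(K-A)\sqrt{T/(KA)}$ up to logarithms. These arguments use the fact that all optimal arms have the same mean, which fails for Pareto optimal arms.

In stochastic MO-MAB, most work adds up the Pareto gaps of the arms pulled. The bound of Drugan and Nowé (2013) for Pareto UCB is a sum over dominated arms, and so improves when they are few. The example in Section 1 shows that such a bound does not control $R'_T$ or $\bar R'_T$. Guan and Xu (2026a) bound the additive regret in terms of the largest gap in a single objective.

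The closest lower bounds are those of Guan and Xu (2026b). They extend $R'_T$ to degenerate cases and find its minimax value against oblivious adversaries, given the smallest cumulative loss in any coordinate. In their hard instances half of the arms are totally ordered. We know of no earlier minimax bound on $R'_T$ or $\bar R'_T$ in terms of the number of dominated arms.

Several of our tools are borrowed. Hiding a better arm among rarely pulled ones goes back to Auer et al. (2002), and Guan and Xu (2026b) combine it with a separate phase of conflicting rewards. Moving arms one at a time resembles the pivotal voter proof of Arrow's theorem (Geanakoplos, 2005). A related continuity argument gives lower bounds for reproducible algorithms (Impagliazzo et al., 2022). Our algorithm uses successive elimination (Even-Dar et al., 2006), Chebyshev scalarization (Drugan and Nowé, 2013), and the idea of favouring one arm at the expense of the others (Lattimore, 2015).

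## 3 Preliminaries

### 3.1 Notation

Throughout, $K\ge6$, $D\ge2$ and $1\le m\le K-1$. In round $t$ the player pulls $a_t\in[K]$ and observes $r^{a_t,t}\in[0,1]^D$. The number of pulls of arm $i$ is $N_i$. In the stochastic setting the rewards are independent, and those of arm $i$ have a common law with mean $\mu^i$. An adaptive adversary may choose the rewards of round $t$ after seeing $a_1,\dots,a_{t-1}$. Algorithms may randomize, and they know $K,D,T,m$.

We write $x\succeq y$ if $x_d\ge y_d$ for all $d$, and say that $x$ *dominates* $y$ if also $x\ne y$. The all-ones vector is $\mathbf 1$. We put
$$q=\frac mK,\qquad L=2\ln(2KDT^2),\qquad \Psi_D=\sqrt{mT}\;q^{\frac1{2D-2}}.$$
Constants are absolute unless stated otherwise. A tilde on $O$ or $\Theta$ hides powers of $L$.

### 3.2 Pareto Optimality and Regret

**Optimality.** An arm is *dominated* if its vector is dominated by that of another arm, and *Pareto optimal* otherwise. The vector of arm $i$ is $\mu^i$ in the stochastic setting and $\sum_t r^{i,t}$ in the adversarial setting. Thus at most $m$ arms are dominated exactly when the Pareto optimal set has at least $K-m$ arms.

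**Regret.** The Pareto regret and Pareto pseudo regret are
$$R'_T=\Big[\max_i\min_d\sum_{t=1}^T(r^{i,t}_d-r^{a_t,t}_d)\Big]_+,\qquad \bar R'_T=\Big[\max_i\min_dE\sum_{t=1}^T(r^{i,t}_d-r^{a_t,t}_d)\Big]_+ .$$
These use the distance of Xu and Klabjan (2023) in the explicit form given by Guan and Xu (2026b). The appendix of the former paper interchanges the maximum and the minimum. That can only increase the value, so our lower bounds apply to that version too.

We denote by $V_D$ the minimax value of $E[R'_T]$ over stochastic instances with $D$ objectives and at most $m$ dominated arms. Repeating a coordinate changes neither dominance, nor regret, nor the player's information. Every lower bound therefore extends to larger $D$.

## 4 Upper Bounds on Pareto Regret

A uniformly random arm $j$ is dominated with probability at most $q$. Our algorithm takes such an arm as its *anchor* and tests whether another arm beats it by a margin of order $\epsilon$ in every coordinate. Overlooking a smaller margin costs about $qT\epsilon$ in expectation.

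Testing all arms to accuracy $\epsilon$ costs about $K/\epsilon$, which leads to regret $\sqrt{mT}$. To do better, we stop testing an arm once it could beat the anchor only by dominating more than $m$ arms. A small random sample of arms detects this situation.

If $m<K^{1/D}$, first replace $m$ by $\lceil K^{1/D}\rceil$. The parameters are as follows.

- $\rho=q^{-1/(D-1)}$ and $\pi=\min\{1,L/m\}$.
- $\epsilon$ is the largest integer power of $2$ not exceeding $\sqrt{K/(q\rho T)}$.
- $M$ is the largest integer power of $2$ not exceeding $\max\{1,\rho/L\}$, and $\delta_0=M\epsilon$.

To *compare arm $i$ at accuracy $\delta$* means to pull each of $i$ and $j$ another $\lceil L/\delta^2\rceil$ times and record the difference $\hat\mu^i-\hat\mu^j$ of their empirical means. The algorithm halts after round $T$, wherever it is.

**Algorithm 1: Multi-Objective with a Random Anchor (MO-RA)**

1. Draw $j$ uniformly from $[K]$. Independently, put each arm in a set $P$ with probability $\pi$. Set $U=[K]$ and $P'=P$.
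2. For $\delta=1,\frac12,\frac14,\dots,\epsilon$:
   - **(a)** Compare every $i\in U$ at accuracy $\delta$, obtaining $\hat x^i$.
   - **(b)** If $\min_d\hat x^i_d>\delta$ for some $i\in U$, go to Step 4.
   - **(c)** Delete from $U$ every $i$ with $\min_d\hat x^i_d<-\delta$.
   - **(d)** If $\delta<\delta_0$, also delete every $i$ for which more than $3\pi m$ arms $k\in P'$ satisfy
     $$\tilde x^k_d+\epsilon\le\max\{\hat x^i_d-2\delta,\;3\epsilon\}\quad\text{for all }d. \tag{1}$$
     Here $\tilde x^k$ is the last estimate from (e), which has already been run.
   - **(e)** If $\delta=\delta_0>\epsilon$, put $S=3L|P|/\epsilon^2$. For each $d$, choose $i_d\in\arg\max_{i\in U}\hat x^i_d$, put $b_d=(\hat x^{i_d}_d+\delta_0)/M$, and pull $i_d$ for $\lceil S/M\rceil$ rounds. Then, for $\delta'=1,\frac12,\dots,\epsilon$, compare every $k\in P'$ at accuracy $\delta'$, obtaining $\tilde x^k$, and delete $k$ from $P'$ if $\tilde x^k_d<-b_d-\delta'$ for some $d$.
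3. Pull $j$ in all remaining rounds.
4. Freeze $\nu=\hat\mu^j$. In each remaining round, pull an arm maximizing $\min_d(\hat\mu^i_d-\nu_d)+\sqrt{L/(4N_i)}$.

**Theorem 4.1.** *Let $T\ge K^2$. On every stochastic instance with at most $m$ dominated arms, MO-RA satisfies*
$$E[R'_T]=O\big(L^5(\sqrt T+\Psi_D)\big).$$

The exponent comes from a counting lemma. Mutually undominated points occupy only a $(D-1)$-dimensional family of grid cells, so for most anchors Step 2(d) removes most arms early. The sampled arms in Step 2(e) may be far below the anchor in some coordinates. The pulls of the arms $i_d$ pay for that loss in advance.

## 5 Lower Bounds on Pareto Regret

### 5.1 Lower Bounds with One Dominated Arm

Theorem 4.1 has no analogue for pseudo regret or for adaptive adversaries.

**Theorem 5.1.** *For every $T$ and every algorithm, there is a stochastic instance with two objectives and at most one dominated arm on which*
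$$\bar R'_T\ge\tfrac1{576}\min\{T,\sqrt{KT}\}.$$

**Theorem 5.2.** *Let $T\ge CK\ln^2K$ for a sufficiently large constant $C$. For every algorithm there is an adaptive adversary with two objectives such that at most one arm is dominated on every play, and $E[R'_T]=\Omega(\sqrt{KT})$.*

For Theorem 5.1, we slide the arms one at a time between two incomparable points. At some moment the player's expected reward is their midpoint. A hidden arm can then dominate the midpoint while dominating no arm except the one in transit. For Theorem 5.2, the adversary first hides a better arm and then drives all the others but one away from the player.

Both regrets are at most the positive part of the corresponding regret in any one coordinate. Hence INF (Audibert and Bubeck, 2009) matches Theorem 5.1 up to a constant. EXP3.P matches Theorem 5.2 up to a factor $\sqrt{\ln K}$ (Bubeck and Cesa-Bianchi, 2012, Chapter 3).

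### 5.2 Lower Bounds on Expected Pareto Regret in the Stochastic Setting

**Theorem 5.3.** *For every $D\ge2$ there are constants $c_D,C_D>0$ with the following property. If $T\ge K^2$, and either $D=2$ or $m\ge C_DK^{1-1/D}$, then*
$$V_D\ge c_DL^{-1/2}(\sqrt T+\Psi_D).$$

**Theorem 5.4.** *For $T\ge K^2$, all $D\ge3$ and all $m$,*
$$V_D=\Omega\big(L^{-5/2}(\sqrt T+\Psi_{D-1})\big).$$

Both proofs rest on one dilemma. A player who examines many arms mixes distant parts of the front, and the mixture is dominated. A player who examines few arms misses a hidden arm that dominates a random small part of the front. Theorem 5.3 places the arms on a paraboloid, and Theorem 5.4 places them on two faces of a cube.

The ratio $\Psi_D/\Psi_{D-1}$ equals $(K/m)^{1/(2(D-1)(D-2))}$, which is at most $\sqrt e$ when $D\ge2+\sqrt{\ln K}$. Also, $\Psi_D\le\sqrt T$ when $m\le K^{1/D}$. So MO-RA is optimal up to logarithms in these two ranges as well.

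**Remark 5.5.** In scalar MAB, Jensen's inequality puts pseudo regret below expected regret. Now take $D=2$, $m=1$, $T=K^2$, and apply Theorem 5.1 to MO-RA. On the resulting instance, $\bar R'_T$ exceeds $E[R'_T]$ by a factor $\Omega(\sqrt K/\ln^5K)$. A typical run ends close to the front, but the average of the runs does not.

## 6 Conclusion

The table gives the minimax rates when at most $m\ge1$ arms are dominated and $T$ is in the range of the relevant theorem.

| Criterion | Range | Minimax rate |
|---|---|---|
| $\bar R'_T$, stochastic | all $D\ge2$ and $m$; $T\ge K$ | $\Theta(\sqrt{KT})$ |
| $E[R'_T]$, adaptive adversary | all $D\ge2$ and $m$ | $\tilde\Theta(\sqrt{KT})$ |
| $E[R'_T]$, stochastic | $D=2$ | $\tilde\Theta(\sqrt T+m\sqrt{T/K})$ |
| $E[R'_T]$, stochastic | $m\le K^{1/D}$ | $\tilde\Theta(\sqrt T)$ |
| $E[R'_T]$, stochastic | $D$ fixed, $m\ge C_DK^{1-1/D}$ | $\tilde\Theta\big(\sqrt{mT}\,(m/K)^{1/(2D-2)}\big)$ |
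| $E[R'_T]$, stochastic | $D\ge2+\sqrt{\ln K}$ | $\tilde\Theta(\sqrt{mT})$ |

Outside these ranges we have shown only that $V_D$ lies between $\sqrt T+\Psi_{D-1}$ and $\sqrt T+\Psi_D$, up to logarithms. We have not determined the rate of $E[R'_T]$ against oblivious adversaries, or the cost of not knowing $m$.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.
- S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1), 2012.
- R. de Heide, J. Cheshire, P. Ménard, and A. Carpentier. Bandits with many optimal arms. arXiv:2103.12452, 2021.
- M. M. Drugan and A. Nowé. Designing multi-objective multi-armed bandits algorithms: A study. *IJCNN*, 2013.
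- E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.
- J. Geanakoplos. Three brief proofs of Arrow's impossibility theorem. *Economic Theory*, 26, 2005.
- C. Guan and M. Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026a.
- C. Guan and M. Xu. The role of coordinates in Pareto regret for adversarial multi-objective bandits. arXiv:2609.23092, 2026b.
- R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- K. Ji, Q. Di, Q. Zhao, H. Zhao, and Q. Gu. Bandits with multiple optimal arms: Minimax regret and non-adaptivity. arXiv:2609.38659, 2026.
- T. Lattimore. The Pareto regret frontier for bandits. arXiv:1511.00048, 2015.
- M. Xu and D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. *ICML*, 2023. arXiv:2212.00884.
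- Y. Zhu and R. Nowak. On regret with multiple best arms. *NeurIPS*, 2020.

## Appendix

### A.1 Proofs of the results in Section 4

For a stochastic instance, define
$$R^\mu_T=\Big[\max_i\min_d\sum_t(\mu^i_d-\mu^{a_t}_d)\Big]_+.$$

**Lemma A.1.** *Every algorithm satisfies $E|R'_T-R^\mu_T|\le\sqrt{TL}$.*

*Proof.* For each $i$ and $d$, the difference between the sums in the two definitions is a martingale whose increments have conditional range at most $2$. It is therefore sub-Gaussian with variance proxy $T$. The largest of the $KD$ absolute differences has expectation at most $\sqrt{2T\ln(2KD)}\le\sqrt{TL}$. ∎

If the algorithm replaces $m$ by $\lceil K^{1/D}\rceil\le2K^{1/D}$, the new value of $\Psi_D$ is at most $2\sqrt T$. For the rest of this subsection we may therefore assume $m\ge K^{1/D}$, or equivalently $\rho\le m$.

Write $\Psi=\Psi_D=\sqrt{qKT/\rho}$. From $q\rho\le1$, $\rho\le m$, $\rho/(2L)\le M\le\rho$ and $T\ge K^2$ we obtain
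$$\tfrac12\sqrt{K/T}\le\epsilon\le\delta_0\le1,\qquad \tfrac12\Psi\le qT\epsilon\le\Psi,\qquad \frac K{\rho\epsilon}\le2\Psi,\qquad \frac K{\delta_0}\le4L\Psi. \tag{2}$$
In particular, the loop in Step 2 has at most $L$ levels. Steps 2(d) and 2(e) are used only when $M\ge2$. In that case $ML\le\rho$, so $\rho\ge e$ and $D\le1+\ln K\le L$.

Fix a level $\delta$ with $\epsilon\le\delta<\delta_0$ and two arms $i,j$, and let $z=\mu^i-\mu^j$. Call coordinate $d$ *tight* if $z_d\le10\delta$, and *loose* otherwise. Let $W(i,j,\delta)$ be the set of arms $k$ such that
$$|\mu^k_d-\mu^j_d|\le\epsilon\ \text{ for tight }d,\qquad -\frac{z_d}M\le\mu^k_d-\mu^j_d\le\frac{z_d}2\ \text{ for loose }d.$$
Call the pair $(i,j)$ *$\delta$-exposed* if $z\succeq-2\delta\mathbf 1$ and $|W(i,j,\delta)|<8m$.

**Lemma A.2.** *For each $i$, the number of Pareto optimal $j$ such that $(i,j)$ is $\delta$-exposed is $O\big(L^3K\delta/(\rho\epsilon)\big)$.*

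*Proof.* Let $\mathcal J$ be the set of these $j$, and put $z^j=\mu^i-\mu^j$. Partition $[-2\delta,10\delta]$ into $H=12\delta/\epsilon\le6M$ intervals of length $\epsilon$. Cover $(10\delta,1]$ by consecutive intervals $(c,(1+1/M)c]$, starting at $c=10\delta$. Since $\delta\ge T^{-1/2}$, at most $1+M\ln T$ of these are needed. So there are at most $ML\le\rho$ intervals in all. If $z^j_d$ and $z^k_d$ lie in the same interval, then $k$ meets the condition for $W(i,j,\delta)$ in coordinate $d$.

First consider the $j\in\mathcal J$ whose coordinates are all tight. They lie in a grid of $H^D$ cells. Each cell contains fewer than $8m$ of them, because any two lie in each other's sets $W$. The grid is a union of at most $DH^{D-1}$ diagonals in direction $\mathbf 1$. Of two arms in different cells of one diagonal, one dominates the other. Hence each diagonal has at most one occupied cell, and there are at most $8mDH\rho^{D-2}$ such $j$.

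Every other $j\in\mathcal J$ has a loose coordinate $d_2$. It also has a tight coordinate $d_1$, because $i$ does not dominate it. Classify $j$ by the following data:

- the pair $(d_1,d_2)$;
- the intervals containing $z^j_d$ for all $d\ne d_2$;
- the integer $l$ with $z^j_{d_2}\in(2^{-l-1},2^{-l}]$.

There are at most $D^2H\rho^{D-2}L$ classes. In a given class, take $j$ with the largest $z^j_{d_2}$. Every $k$ in the class has $0\le\mu^k_{d_2}-\mu^j_{d_2}\le z^j_{d_2}/2$. So the whole class lies in $W(i,j,\delta)$ and has fewer than $8m$ members.

Adding the two counts and using $m\rho^{D-2}=K/\rho$ and $D\le L$ proves the lemma. ∎

#### Proof of Theorem 4.1

**The good event.** Consider the following conditions.

- **(E1)** For every arm and every $n\le T$, the mean of its first $n$ rewards is within $\sqrt{L/(4n)}$ of the true mean in each coordinate.
- **(E2)** We have $|P|\le3\pi K$, and $P$ contains at most $3\pi m$ dominated arms. Moreover, $P$ contains more than $3\pi m$ members of every set $W(i,j,\delta)$ of size at least $8m$.

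By Hoeffding's inequality, (E1) fails with probability at most $2KDTe^{-L/2}=1/T$. If $\pi=1$, (E2) always holds. Otherwise $\pi m=L$, and by Chernoff's bounds each of its at most $2+K^2T$ requirements fails with probability at most $e^{-L}$. Failures thus contribute at most $2$ to $E[R^\mu_T]$, and we assume (E1) and (E2) from now on.

Put
$$x^i=\mu^i-\mu^j,\qquad G=\max_i\min_dx^i_d\ge0,\qquad F(t)=\max_d\Big[-\sum_{s\le t}x^{a_s}_d\Big]_+.$$
A comparison at accuracy $\delta$ estimates $x^i$ to within $\delta$ in each coordinate and uses at most $2L/\delta^2$ pulls of each of the two arms. Pulls of $j$ leave $F$ unchanged.

For any vector $\nu$, let $\phi_\nu(y)=\min_d(y_d-\nu_d)$. Choosing for each arm $i$ the coordinate that attains $\phi_\nu(\mu^i)$ gives
$$R^\mu_T\le\Big[T\max_i\phi_\nu(\mu^i)-\min_d\sum_t(\mu^{a_t}_d-\nu_d)\Big]_+. \tag{3}$$
Taking $\nu=\mu^j$ gives $R^\mu_T\le TG+F(T)$.

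**The cost of Step 2.** Let $U_\delta$ be the set $U$ at the start of level $\delta$, or the empty set if that level is not reached. An arm that survives 2(c) at level $\delta$ has $x^i\succeq-2\delta\mathbf 1$. So every $i\in U_\delta$ has $x^i\succeq-4\delta\mathbf 1$, and Step 2(a) adds at most $8L|U_\delta|/\delta$ to $F$.

When Step 2(e) begins, $j\in U$ and $\hat x^j=0$, so $b_d\ge\epsilon$. Let $n_1=\lceil S/M\rceil$. Since $S/M$ is zero or at least one, $n_1\le2S/M$. While the arms $i_1,\dots,i_D$ are being pulled, no coordinate loses more than $2Dn_1\delta_0\le4DS\epsilon$. Once these pulls are complete, they have added to coordinate $d$ at least
$$n_1\big(\hat x^{i_d}_d-\delta_0-2(D-1)\delta_0\big)=n_1(Mb_d-2D\delta_0)\ge Sb_d-4DS\epsilon.$$

An arm $k$ compared at accuracy $\delta'$ has $x^k_d\ge-b_d-4\delta'$. The comparisons in 2(e) use at most $S$ pulls of arms other than $j$. They therefore remove at most $Sb_d+16L|P|/\epsilon\le Sb_d+6S\epsilon$ from coordinate $d$. So at every moment, Step 2(e) has added $O(DS\epsilon)$ to $F$.

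By (E2) and $\rho\le m$, we have $S\epsilon\le9L^2K/(\rho\epsilon)\le18L^2\Psi$. Hence, throughout Steps 2 and 3,
$$F(t)\le O(L^3\Psi)+8L\sum_\delta\frac{|U_\delta|}\delta. \tag{4}$$
The duration $\tau_e$ of Step 2(e) is at most $(D+2)S$. Since $M\le\rho/L$,
$$\tau_e\delta_0=O(L^2K/\epsilon). \tag{5}$$

**A Pareto optimal anchor.** Here $G=0$, so Step 4 is never entered and $R^\mu_T\le F(T)$. The levels $\delta\ge\delta_0/2$ contribute $O(LK/\delta_0)=O(L^2\Psi)$ to (4).

We claim that if $i$ survives a level $\delta<\delta_0$, then $(i,j)$ is $\delta$-exposed. We already know that $z=x^i\succeq-2\delta\mathbf 1$. Since $i$ was in $U$ during Step 2(e), we also have $z_d\le Mb_d$ for all $d$. Hence every $k\in P\cap W(i,j,\delta)$ has $x^k_d\ge-b_d$ for all $d$ and stays in $P'$.

For such $k$, a tight coordinate has $\tilde x^k_d+\epsilon\le3\epsilon$. A loose coordinate has
$$\tilde x^k_d+\epsilon\le z_d/2+2\epsilon\le z_d-3\delta\le\hat x^i_d-2\delta.$$
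So $k$ satisfies (1). If $|W(i,j,\delta)|\ge8m$, then by (E2) Step 2(d) would have deleted $i$. This proves the claim.

For $\delta\le\delta_0/4$, it follows that $|U_\delta|$ is at most the number of $i$ for which $(i,j)$ is $2\delta$-exposed. Sum Lemma A.2 over the $K$ arms $i$, and recall that each anchor has probability $1/K$. Each such level then contributes $O(L^4K/(\rho\epsilon))=O(L^4\Psi)$ to (4) in expectation. Pareto optimal anchors therefore contribute $O(L^5\Psi)$ to $E[R^\mu_T]$.

**A dominated anchor.** Let $i^*$ attain $G$. If $G>3\epsilon$, then $i^*$ is never deleted. This is clear for 2(c). For 2(d), the right side of (1) is below $x^{i^*}_d$ for every $d$, and the left side is at least $x^k_d$. So every $k$ satisfying (1) is dominated, and by (E2) there are at most $3\pi m$ of them.

Consequently, passing 2(b) at level $\delta$ implies $G\le\max\{3\epsilon,2\delta\}$. Thus $G\le4\delta$ throughout level $\delta$, and $G\le3\epsilon$ if Step 3 is reached.

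Let $\tau$ be the number of rounds spent in Step 2, and let $\delta$ be the last level entered. Step 2(a) takes $O(LK/\delta^2)$ rounds in total, and Step 2(e) has begun only if $\delta\le\delta_0$. By (5) and (4),
$$\tau\delta=O(L^2K/\epsilon),\qquad F(\tau)=O(L^3\Psi+LK/\epsilon).$$
By (2), both are $O(L^3T\epsilon)$. The run ends in one of three ways.

- If it ends in Step 2, then $R^\mu_T\le4\tau\delta+F(\tau)$.
- If it ends in Step 3, then $R^\mu_T\le3T\epsilon+F(\tau)$.
- If it ends in Step 4, apply (3) with the frozen $\nu$, which is within $\delta$ of $\mu^j$. The first $\tau$ rounds contribute at most $\tau(G+2\delta)+F(\tau)$. By (E1), each later round contributes at most $\max_i\phi_\nu(\mu^i)-\phi_\nu(\mu^{a_t})\le\sqrt{L/N_{a_t}}$, where $N_{a_t}\ge1$ is the current count. These terms sum to at most $2\sqrt{KTL}\le4\sqrt L\,T\epsilon$.

In all cases $R^\mu_T=O(L^3T\epsilon)$. The anchor is dominated with probability at most $q$, so this case contributes $O(L^3\Psi)$. Lemma A.1 completes the proof. ∎

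### A.2 Proofs of the results in Section 5

We use three standard facts. First, $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. Second, if two instances differ only in arm $h$, the divergence between the laws of the histories is $E[N_h]$ times the divergence between the two laws of that arm. Third, total variation is at most $\sqrt{\mathrm{KL}/2}$.

#### Proof of Theorem 5.1

Let $\epsilon=\frac1{48}\min\{1,\sqrt{K/T}\}$. An arm at *position* $z\in[0,1]^2$ has independent Bernoulli coordinates with mean vector $\frac12\mathbf 1+\epsilon z$. For $\lambda\in[0,K]$, put arm $i$ at $(u_i,1-u_i)$, where $u_i=\min\{1,[\lambda-i+1]_+\}$. All arms but at most one are at $(1,0)$ or $(0,1)$.

The function $f(\lambda)=T^{-1}\sum_iu_iE_\lambda[N_i]$ is continuous, because $E_\lambda[N_i]$ is a polynomial in the means. It satisfies $f(0)=0$ and $f(K)=1$. Fix $\lambda$ with $f(\lambda)=\frac12$. The player's expected average position is then $(\frac12,\frac12)$.

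Choose $h$ with $E_\lambda[N_h]\le T/K$ and move it to $(\frac34,\frac34)$. Write $z^i$ for the new positions and $E'$ for expectation in the new instance. Arm $h$ has the largest coordinate sum, and all other arms have equal sums, so only $h$ can dominate an arm. It dominates neither $(1,0)$ nor $(0,1)$. Hence at most one arm is dominated.

The divergence from the old law of the history to the new one is at most
$$\frac TK\cdot2\cdot\frac{16}3\Big(\frac{3\epsilon}4\Big)^2=\frac{6\epsilon^2T}K,$$
so their total variation distance is at most $1/24$. The variable $Y_d=T^{-1}\sum_iN_iz^i_d$ lies in $[0,1]$, and $E_\lambda[Y_d]\le\frac12+\frac3{4K}\le\frac58$. Therefore $E'[Y_d]\le\frac23$ for $d=1,2$. Comparison with arm $h$ gives $\bar R'_T\ge T\epsilon(\frac34-\frac23)=T\epsilon/12$. ∎

The ties in this instance are inessential. Small moves along the segment make all positions distinct, leave at most one arm dominated, and change the regret arbitrarily little.

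#### Proof of Theorem 5.2

**First phase.** Let $n=\lfloor T/2\rfloor$ and $\epsilon=\frac16\sqrt{K/n}$. Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$. Choose an arm $h$ that is pulled at most $n/K$ times in expectation during rounds $1,\dots,n$ when every arm pays $I\{\xi_t\le\frac12\}\mathbf 1$. The adversary uses these rewards, except that $h$ pays $I\{\xi_t\le\frac12+\epsilon\}\mathbf 1$.

The player's observations are those of a Bernoulli bandit. The change to arm $h$ moves their law by at most $\sqrt{8\epsilon^2n/(3K)}<\frac13$ in total variation. So $h$ is pulled at most $n/2$ times in expectation.

After $n$ rounds, all arms other than $h$ have the same total. Arm $h$ leads them by $B\mathbf 1$, where $B\sim\mathrm{Bin}(n,\epsilon)$. It leads the player by $W\mathbf 1$, where $W\in\{0,\dots,B\}$ and $E[W]\ge n\epsilon/2$. With $\Lambda=\lceil8(n\epsilon+1)\rceil$,
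$$E[W\,I\{B\le\Lambda\}]\ge\frac{n\epsilon}2-\frac{E[B^2]}\Lambda\ge\frac{3n\epsilon}8. \tag{6}$$
If $B>\Lambda$, the adversary pays $\mathbf 1$ to every arm except $h$ for $B\le T-n$ rounds, and pays nothing else. All arms then tie, and none is dominated.

**Second phase.** Suppose $B\le\Lambda$. The remaining rewards have the form $\frac12(1+v^{i,t},1-v^{i,t})$, with *velocities* $v^{i,t}\in[-1,1]$. Let $X_i$ and $Y$ be the running sums of $v^{i,t}$ and $v^{a_t,t}$. Arm $h$ has velocity $0$ in the first round of this phase and $v^{a_{t-1},t-1}$ afterwards. Thus $|X_h-Y|\le1$ at all times.

The other arms start as one active group. While the group has at least two arms, split it as evenly as possible and give the halves velocities $+1$ and $-1$ for $s=2\Lambda+2$ rounds. Their sums then satisfy $X_+-X_-=2s$, so $X_+-Y\ge s$ or $Y-X_-\ge s$. Retire one half whose inequality holds, and keep the other half active.

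A retired arm keeps its velocity until round $T$. Since $Y$ changes by at most $1$ per round, that arm stays at distance at least $s$ from $Y$. The last active arm gets velocity $0$. The splitting takes at most $s\lceil\log_2K\rceil=O(\sqrt{KT}\ln K)$ rounds, which is at most $T-n$ when $C$ is large.

At the end, the arms other than $h$ have equal coordinate sums, and that of $h$ is no smaller. So only $h$ can dominate an arm. A retired arm $i$ exceeds $h$ in one coordinate by $\frac12|X_i-X_h|-B\ge\frac12$. Hence at most one arm is dominated.

Finally, $h$ leads the player by at least $W-\frac12$ in both coordinates. As $W$ is a nonnegative integer, $R'_T\ge W/2$, and (6) finishes the proof. ∎

#### Two lemmas for Theorems 5.3 and 5.4

**Lemma A.3.** $V_D=\Omega(\sqrt T)$.

*Proof.* Let each reward be $\mathbf 1$ times an independent fair bit. No arm is dominated. If $S_1,S_2$ are the scalar totals of the first two arms, every algorithm has
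$$E[R'_T]\ge E\max\{S_1,S_2\}-T/2=\tfrac12E|S_1-S_2|=\Omega(\sqrt T).\qquad∎$$

A *design* consists of the following points of $[0,1]^D$:

- two possible positions, labelled $+$ and $-$, for each of $k\ge K/3$ *signed* arms;
- one position for each other arm;
- extra points $y_0,y_1,\dots,y_n$.

A choice $\sigma$ of signs gives a configuration $Z(\sigma)$ of $K$ points. Moving a signed arm $h$ to $y_g$ gives the configuration $Z(\sigma,h,g)$.

**Lemma A.4.** *Let $T\ge K^2$, let $\gamma,\eta\in(0,1]$, and put $\theta=\eta/n$. Suppose that a design has the following properties for all $\sigma$ and $h$.*

1. *For every $g\ge0$, at most $m$ arms of $Z(\sigma,h,g)$ are dominated.*
2. *Let $w$ be a convex combination of $Z(\sigma,h,0)$ that gives total weight at least $\theta$ to the arms of each sign, excluding $h$. Then some arm of $Z(\sigma,h,0)$ is $\succeq w+\gamma\theta\mathbf 1$.*
3. *For every convex combination $w$ of $Z(\sigma)$, there is $g\ge1$ with $y_g\succeq w+\eta\mathbf 1$.*

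*Then $V_D=\Omega\big(\gamma\sqrt{KT\theta}/(D\sqrt L)\big)$.*

*Proof.* If $K<400$ or $\theta<1/K$, Lemma A.3 suffices. Otherwise $\theta T\ge K$. Put
$$\ell=\lfloor k/8\rfloor\ge16,\qquad n_0=\lceil4\theta T/\ell\rceil\le5\theta T/\ell,\qquad\delta=\frac1{4D\sqrt{n_0}}.$$
An arm at position $z$ has independent Bernoulli coordinates with mean vector $\frac12\mathbf 1+\delta z$. Let $P_z$ be the law of its first $n_0$ observed rewards.

**A common component.** The probability of a fixed binary string under $\mathrm{Ber}(p)^{n_0}$ is log-concave in $p$. On $[\frac12,\frac12+\delta]$ it is therefore at least the smaller of its two endpoint values. By Pinsker's inequality, these minima sum to at least $1-\delta\sqrt{2n_0}\ge1-\frac1{2D}$. Taking products over coordinates gives a probability law $Q$ with $P_z\ge Q/2$ for all $z\in[0,1]^D$.

We may thus generate the rewards as follows. Each signed arm is *blank* with probability $\frac12$, independently. Its first $n_0$ rewards are drawn from $Q$ if it is blank, and from $2P_z-Q$ otherwise. Later rewards are fresh draws from its true law. A blank arm is *opened* when it is pulled for the $(n_0+1)$st time.

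**The reference run.** Run the algorithm on $Z(\sigma)$ with uniformly random signs. The sign of a blank arm can be drawn at the moment it is opened. So the signs of successive opened arms are fair independent bits, a sequence that we extend by fresh bits if necessary.

By Hoeffding's inequality, with probability at least $1-e^{-k/8}-2e^{-\ell/8}\ge\frac12$, there are at least $k/4$ blank arms and one of the following holds.

- **(A)** At least $\ell$ arms are opened, and each sign occurs at least $\ell/4$ times among the first $\ell$.
- **(B)** Fewer than $\ell$ arms are opened.

Draw $h$ uniformly from the signed arms. With probability at least $\frac12\cdot\frac18$, the event above holds, $h$ is blank, and $h$ is not among the first $\ell$ opened arms. Call this event $\mathcal E$.

**The modified run.** Independently, let $g=0$ with probability $\frac12$, and otherwise let $g$ be uniform on $[n]$. Run the algorithm on $Z(\sigma,h,g)$ with the same internal randomness, blank arms and draws from $Q$, and with the same rewards for arms other than $h$. On $\mathcal E$, the two runs agree until $h$ is opened.

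In case (A), the arms of each sign other than $h$ receive at least $n_0\ell/4\ge\theta T$ pulls. If $g=0$, property 2 gives $R^\mu_T\ge T\delta\gamma\theta$.

In case (B), the runs agree throughout. The average position $w$ in the reference run does not depend on $g$. The average position in the modified run differs from it by at most $n_0/T\le\eta/2$ in each coordinate. By property 3, $R^\mu_T\ge T\delta\eta/2$ with conditional probability at least $1/(2n)$.

In both cases the conditional expectation of $R^\mu_T$ is at least $\gamma T\delta\theta/4$. So some instance $Z(\sigma,h,g)$ has
$$E[R^\mu_T]\ge\gamma T\delta\theta/64=\Omega\big(\gamma\sqrt{KT\theta}/D\big).$$
This instance is admissible by property 1. By Lemma A.1, $V_D+\sqrt{TL}$ obeys the same lower bound. By Lemma A.3, $V_D+\sqrt{TL}=O(\sqrt L\,V_D)$. ∎

#### Proof of Theorem 5.3

Constants in this proof may depend on $D$. If $D=2$ and $m<C_2\sqrt K$, then $\Psi_2=O(\sqrt T)$ and Lemma A.3 suffices. So assume $m\ge C_DK^{1-1/D}$. Taking $C_D$ large makes $m$ and $K$ large.

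**The design.** Let $p=D-1$ and $z(u)=(u,-|u|^2)$ for $u\in[1,5]^p$, where $|\cdot|$ is the Euclidean norm. No point of this surface dominates another, and $\big||u|^2-|u'|^2\big|\le10p\|u-u'\|_\infty$. All points used below lie in a bounded box. Translating and scaling it into $[0,1]^D$ changes $\gamma$ and $\eta$ by constant factors.

Write $\Gamma_N=[1,5]^p\cap N^{-1}\mathbb Z^p$. Take the largest integer $N$ with $|\Gamma_N|\le K/2$, so that $N=\Theta(K^{1/p})$. Spread $\lceil K/2\rceil$ unsigned arms as evenly as possible over $z(\Gamma_N)$.

Assign the other arms as evenly as possible to the points $u\in\Gamma_N\cap[1,2]^p$. Such an arm has position $z(u)$ for sign $-$ and $z(u+2e_1)$ for sign $+$. Every grid point carries at least one unsigned arm and $O(1)$ arms in all.

Let $y_0=z(\mathbf 1)$. For an integer $J\ge1$ chosen below, let the other extra points be $z(v)+t\mathbf 1$ for $v\in\Gamma_J$, where $t=11p/J$. Thus $n=(4J+1)^p$.

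**Property 1.** With $y_0$, all arms lie on the surface and none is dominated. The point $z(v)+t\mathbf 1$ is itself undominated. If it dominates $z(u)$, then $u\preceq v':=v+t\mathbf 1$ and $|u|^2\ge|v|^2-t$. All coordinates of $u$ and $v'$ are at least $1$, so
$$2\|v'-u\|_\infty\le|v'|^2-|u|^2\le|v'|^2-|v|^2+t=O(1/J).$$
Hence it dominates $O(K/J^p+1)$ arms. This is at most $m$ for $J=\lceil C'q^{-1/p}\rceil$ with a large enough constant $C'$.

**Property 3.** A convex combination of surface points has the form $w=(\bar u,-|\bar u|^2-s^2)$, where $\bar u$ is the weighted mean of the parameters and $s^2$ is their total variance. Round $\bar u$ up to $v\in\Gamma_J$. Then $z(v)+t\mathbf 1\succeq w+J^{-1}\mathbf 1$. So we may take $\eta=\Theta(1/J)$, and $\theta=\Theta(J^{-D})=\Theta(q^{D/p})$.

**Property 2.** Suppose each sign has weight at least $\theta$. One sign has $u_1\le2$ and the other has $u_1\ge3$, so $s^2\ge\theta/4$. Signed arms have $u\preceq4\cdot\mathbf 1$, so $\bar u\preceq(5-\theta)\mathbf 1$.

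Put $t'=\theta/(160p)$. Since $q^{D/p}\ge C_D^{D/p}K^{-1/p}$, a large enough $C_D$ ensures $1/N\le t'$. So some unsigned arm has a parameter $u$ with $\bar u+t'\mathbf 1\preceq u\preceq\bar u+2t'\mathbf 1$. It exceeds $w$ by at least $t'$ in the first $p$ coordinates, and by at least $\theta/4-20pt'=\theta/8$ in the last. Property 2 therefore holds with a constant $\gamma$.

Since $\sqrt{KT\theta}=\Theta(\Psi_D)$, Lemmas A.3 and A.4 prove the theorem. ∎

#### Proof of Theorem 5.4

Let $D_0=2+\lceil\log_2K\rceil$. We have $\Psi_{D_0-1}\ge\sqrt{mT/2}$, while $\Psi_{D-1}\le\sqrt{mT}$ for every $D$. Since $V_D$ is nondecreasing in $D$, it suffices to treat $3\le D\le D_0=O(L)$.

**The design.** Choose powers of two $M_1,\dots,M_{D-2}\ge1$, within a factor $2$ of each other, whose product lies in $[1/q,2/q]$. Put $S=\sum_d(M_d-1)$ and $A=2S+2$. Then $A=O(Dq^{-1/(D-2)})$. Let
$$\mathcal V=\Big\{v\in\mathbb Z^{D-1}:\ 0\le v_d<M_d\text{ for }d\le D-2,\quad \sum_{d=1}^{D-1}v_d=S\Big\}.$$
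This set lies in $[0,S]^{D-1}$ and has $\prod_dM_d$ elements.

All arms are signed. Assign them to $\mathcal V$ with at most $m$ arms per element. An arm assigned to $v$ has position $(A,v)$ for sign $+$. For sign $-$, the first two coordinates of that vector are exchanged. Put
$$n=2|\mathcal V|+1,\qquad\eta=\frac1{8D(A+1)},\qquad\theta=\frac\eta n,\qquad\xi=\frac\theta4.$$
Let $y_0=y_1=(A-\xi)\mathbf 1$. The other extra points are $z+(1-\xi)\mathbf 1$ for the $2|\mathcal V|$ possible positions $z$. Dividing all points by $A+1$ gives a design, and we compute before this division.

**Property 1.** All positions have coordinate sum $A+S$, so none dominates another. Each has one coordinate equal to $A$ and the rest at most $S$, so it is incomparable with $y_0$. The point $z+(1-\xi)\mathbf 1$ has a larger sum and is undominated. An integer position that it dominates is $\preceq z$, and so equals $z$. At most $m$ arms have that position.

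**Property 2.** In each coordinate, all arms have value at most $A$, and the arms of at least one sign have value at most $S\le A/2$. If each sign has weight at least $\omega$ in $w$, it follows that
$$y_0\succeq w+(\omega A/2-\xi)\mathbf 1. \tag{7}$$
For $\omega=\theta$ the margin is at least $\theta(A+1)/4$, because $A\ge2$. So we may take $\gamma=\frac14$.

**Property 3.** We first show that for every $\bar v$ in the convex hull of $\mathcal V$, some $v\in\mathcal V$ satisfies $v\succeq\bar v-(1-\frac1D)\mathbf 1$. The fractional parts of $\bar v$ sum to an integer $f$. Round up $f$ coordinates with the largest fractional parts, and round the others down. The result lies in $\mathcal V$. If a coordinate that was rounded down had fractional part above $1-\frac1D$, then $f+1\le D$ coordinates would. Their fractional parts would sum to more than $f$, a contradiction.

Thus every convex combination of arms of one sign is exceeded by some extra point with margin $\frac1D-\xi$. For a general $w$, let $\omega$ be the weight of the lighter sign. If $\omega A\le\frac1{2D}$, then $w$ is within $\frac1{2D}$, in each coordinate, of a combination of arms of the heavier sign. This leaves margin $\frac1{2D}-\xi$. Otherwise (7) gives $y_1$ a margin of at least $\frac1{4D}-\xi$. Both margins are at least $\frac1{8D}$, which becomes $\eta$ after division by $A+1$.

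Finally, $\theta=\Omega(q^{1+1/(D-2)}/D^2)$, so $\sqrt{KT\theta}=\Omega(\Psi_{D-1}/D)$. Lemmas A.3 and A.4, together with $D=O(L)$, prove the theorem. ∎
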